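# Per-Agent Accuracy in Proximity-Constrained Least Squares: The Worst-Case Exponent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that minimize a sum of squared losses under the network proximity constraints of Koppel, Sadler, and Ribeiro. Each agent receives $T$ observations of its own parameter through a common invertible matrix, in independent Gaussian noise of variance $\sigma^2$. Proximity is measured in a fixed norm, with a common tolerance normalized to one. Known objective guarantees concern the sum of the losses. We ask how accurately each agent can learn its own part of the solution.

In the worst case over networks and parameters, which need not satisfy the constraints, the minimax mean square error of the worst-off agent is $N^{\alpha+o(1)}\sigma^2/T$ for $T\ge\sigma^2N$. We determine $\alpha$ for every norm. It equals one exactly when the unit ball is not a parallelotope. For parallelotopes it is given by a finite-dimensional formula, and can be zero or strictly between zero and one. For Euclidean proximity in dimension at least two, any algorithm needs $\Omega(\sigma^2N/\log N)$ observations per agent, on a tree of degree three, to bring every local suboptimality and every constraint violation below a small constant. The upper bounds are attained by solving the empirical problem, with no limit on communication.

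## I. Introduction

We consider multi-agent estimation problems in which neighboring agents must make nearby, but not identical, decisions. Koppel, Sadler, and Ribeiro [1] introduced this formulation and solved it with a stochastic saddle point method. After $T$ observations per agent, their averaged iterates have aggregate suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$, with constants that depend on the size of the network. Extensions allow asynchronous operation [2] and compressed messages [3].

Proximity constraints exist so that agents can retain different decisions, and so the accuracy of an individual decision matters. Indeed, the experiments in [1, Secs. V–VI] report the local objective and the estimation error of a single sensor. The objective guarantees in [1]–[3], however, concern a sum over the network. They leave open whether the statistical error of the whole network can fall on one agent.

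Related pointwise bounds are known for scalar problems. They include isotonic regression [4], graph Laplacian regression [5], total variation denoising [6], and Lipschitz regression [7]. Rebeschini and Tatikonda [8] study the sensitivity of individual coordinates in network problems with linear equality constraints. We know of no earlier published minimax bound for an individual agent under vector proximity constraints.

In this paper, we determine how far the guarantee of [1] can be localized in its least squares example. We assume Gaussian noise, a common invertible observation matrix, and a common tolerance. The following table gives the worst-case factor by which the network multiplies the stand-alone error $\sigma^2/T$, for $T\ge\sigma^2N$ and unit tolerance. Here $\Delta$ is the maximum degree, and $\rho$, defined in Section III, measures how strongly the loss couples the constrained coordinates.

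| Unit ball of the proximity norm | Factor |
|---|---|
| Not a parallelotope | Between $cN/\log N$ and $CN$ |
| Parallelotope, $\rho>1$ | $N^{\alpha+o(1)}$, with $0<\alpha<1$ given by (6) |
| Parallelotope, $\rho=1$ | $N^{o(1)}$ |
| Parallelotope, $\rho<1$ | At most $C\log(2\Delta)$ |

The polynomial lower bounds hold for all algorithms, including centralized ones, with bounded degrees and bounded parameters. Our main technical contribution is a pair of network constructions that turn many small changes in the data into a large change in a few decisions.

We hide the small changes with the moment matching method of Lepski, Nemirovski, and Spokoiny [9], in the form given by Cai and Low [10]. Three other ideas have precedents. Treating constraints with positive multipliers as rigid bars is standard for prestressed frameworks [11]. The condition that defines $\alpha$ is a matrix analogue of $L^q$-dissipativity [12]. The power-law construction that attains it is inspired by staircase laminates in elliptic regularity theory [13].

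Section II formulates the problem. Section III defines the exponent and gives the upper bounds, and Section IV proves the lower bound. Section V treats local objectives in random field estimation. We conclude in Section VI.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a connected undirected network. At times $t=1,\dots,T$, agent $i$ observes
$$\theta_{i,t}=u_i+w_{i,t},\qquad w_{i,t}\sim\mathcal N(0,\sigma^2I_p),$$
with noise independent across agents and times. The *field* $u=(u_i)_{i\in V}$ is unknown and arbitrary. Writing $|\cdot|$ for the Euclidean norm, the local objective is
$$F_i(x_i)=\mathbb E|x_i-\theta_{i,t}|^2=|x_i-u_i|^2+p\sigma^2 .$$
Fix a norm $\|\cdot\|_B$ on $\mathbb R^p$ with unit ball $B$. The agents seek
$$x^*=\Pi(u):=\arg\min_x\sum_{i\in V}F_i(x_i)\quad\text{s.t.}\quad\|x_i-x_j\|_B\le1\ \text{ for all }(i,j)\in\mathcal E.\tag{1}$$
Thus $\Pi$ is the Euclidean projection onto the feasible set.

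An *estimator* $\hat x$ is any function, possibly randomized, of all observations in the network. This includes every online decentralized algorithm. We study the per-agent minimax risk
$$\mathcal R(N,\Delta,T)=\sup_{\mathcal G}\ \inf_{\hat x}\ \sup_u\ \max_{i\in V}\ \mathbb E|\hat x_i-x_i^*|^2,\tag{2}$$
where $\mathcal G$ has at most $N$ agents and maximum degree at most $\Delta$.

Put $s=\sigma/\sqrt T$. The sample means $y_i=u_i+s\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors, are sufficient statistics. For stacked vectors, let $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$, and let $x_S$ be the restriction of $x$ to $S\subseteq V$. Unless stated otherwise, positive constants $c,C$ depend only on $B$ and may change between occurrences.

We use the following optimality condition. Suppose that $x$ is feasible and that, on each edge, $\Lambda_{ij}=-\Lambda_{ji}$ belongs to the normal cone of $B$ at $x_i-x_j$. Define $(\operatorname{div}\Lambda)_i=\sum_j\Lambda_{ij}$. Summing over edges gives $\langle\operatorname{div}\Lambda,x'-x\rangle\le0$ for every feasible $x'$. Hence
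$$\Pi(x+\operatorname{div}\Lambda)=x.\tag{3}$$

**Example (Estimation of a Random Field).** In the example of [1, Sec. II], sensor $i$ observes $H_iu_i+w_{i,t}$ and has loss $|H_ix_i-\theta_{i,t}|^2$. Suppose that all $H_i$ equal an invertible matrix $H$, and that the constraints are $\|x_i-x_j\|_{B_0}\le\gamma$ with $\gamma>0$. The substitution $x_i\mapsto Hx_i/\gamma$ gives (1), with $B=HB_0$ and noise level $\sigma/\gamma$. Euclidean constraints therefore make $B$ an ellipsoid. Coordinatewise constraints make it a parallelotope, that is, an invertible linear image of a cube.

## III. Estimator Development

We estimate $x^*$ by the solution $\Pi(y)$ of the empirical problem. Projections are nonexpansive in $\|\cdot\|_2$, so its expected squared error, summed over the network, is at most $pNs^2$. To prevent this error from concentrating, we need stability in $\|\cdot\|_q$ for some $q>2$.

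Suppose that $B=P[-1,1]^p$ is a parallelotope, and let $A=P^\top P$. For $q\ge2$ and $d\in\mathbb R^p$, define
$$\varphi_q(t)=\operatorname{sgn}(t)|t|^{q-1},\qquad \Gamma_k(d)=\varphi_q(d_k)\,(Ad)_k,\quad k=1,\dots,p.\tag{4}$$
Call $q$ *admissible* if there is $w\in\mathbb R^p$ such that
$$\sum_{k=1}^pw_k\Gamma_k(d)>0\quad\text{for all }d\ne0.\tag{5}$$
Taking $d$ to be a coordinate vector shows that every $w_k$ must be positive. Let $q^*\in[2,\infty]$ be the supremum of the admissible exponents, and set
$$\alpha=\begin{cases}2/q^*&\text{if $B$ is a parallelotope},\\ 1&\text{otherwise}.\end{cases}\tag{6}$$
For a parallelotope, also let $\rho$ be the spectral radius of the matrix $W$ with zero diagonal and off-diagonal entries $W_{kl}=|A_{kl}|/\sqrt{A_{kk}A_{ll}}$.

**Proposition 1.** *If $B$ is a parallelotope, then $\alpha<1$, and $\alpha>0$ if and only if $\rho>1$. If $q^*$ is finite, it is not admissible.*

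**Proof:** See Appendix A. ∎

**Proposition 2.** *The following statements hold on every network with at most $N$ agents and maximum degree at most $\Delta\ge1$.*

*(a) Suppose that $q=2$, or that $B$ is a parallelotope and $q$ is admissible. Then, with $C_q$ depending only on $B$ and $q$,*
$$\|\Pi(u')-\Pi(u)\|_q\le C_q\|u'-u\|_q\quad\text{for all }u,u'.\tag{7}$$
*Consequently, after enlarging $C_q$, we have $\mathbb E\max_i|\Pi(y)_i-x_i^*|^2\le C_qN^{2/q}s^2$.*

*(b) If $B$ is a parallelotope with $\rho<1$, then $\max_i\mathbb E|\Pi(y)_i-x_i^*|^2\le Cs^2\log(2\Delta)$.*

**Proof:** See Appendix B. ∎

**Remark 1.** The agents can compute $\Pi(y)$ by forwarding their sample means for a number of rounds equal to the network diameter. We do not claim that the saddle point iterates of [1] attain these bounds.

## IV. Lower Bound Analysis

We now show that no estimator improves on the exponent in Proposition 2. We first describe the places at which small perturbations enter the network.

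Call $b\in\partial B$ *regular* if it lies on the boundary of a Euclidean ball contained in $B$. Such a point has a unique outer unit normal $\nu$, and $b-t\nu\in B$ for small $t\ge0$.

A *port* $\pi$ consists of an agent $i(\pi)$ and a regular point $b_\pi$, with normal $\nu_\pi$. All the points $b_\pi$ will come from a finite list that depends only on $B$. Given numbers $\zeta_\pi$, define the field
$$(U\zeta)_i=\sum_{\pi:\,i(\pi)=i}\zeta_\pi\nu_\pi .$$
The ports will be partitioned into groups, and $\bar\zeta_\pi$ denotes the average of $\zeta$ over the group of $\pi$.

**Lemma 1.** *Suppose that $\alpha>0$, and let $q=2/\alpha$. There are constants $C,\delta_0>0$ such that, for every sufficiently large $n$, there is a connected network with at most $n$ agents and maximum degree at most $C$. It has at most $p$ ports per agent, groups of at least $n^{1/4}/C$ ports, and a distinguished set $S$ of at most $C$ agents. For every $\delta\in(0,\delta_0]$, there are fields $v,x^0,h,r$ and numbers $g_\pi$ with the following properties, where $\varepsilon=C\delta n^{-1/q}$.*

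1. *For every agent, $|v_i|,|x_i^0|,|h_i|\le C$.*
2. *For every port, $|g_\pi|+|h_{i(\pi)}|\le\varepsilon$. Moreover, either $h_{i(\pi)}$ is parallel to $\nu_\pi$, or $B$ is a parallelotope and $b_\pi$ is the center of a facet.*
3. *For $\chi\in\{0,1\}$ and $\max_\pi|\zeta_\pi|\le\varepsilon\log^2n$,*
$$\Pi\big(v+\chi(r+Ug)+U(\zeta-\bar\zeta)\big)=x^0+\chi h.\tag{8}$$
4. *We have $\|h_S\|_2\ge\max\{\delta,\,40\|r\|_2\}$.*

*If $B$ is not a parallelotope, the network is a tree of maximum degree at most $p+1$, or at most three if $B$ is an ellipsoid. Its ports sit on distinct leaves. Furthermore, $S=\{1\}$, and agents 1 and 2 are neighbors without ports that satisfy*
$$x_1^0-x_2^0=b,\qquad v_1=x_1^0+\lambda\nu,\qquad v_2=x_2^0-2\lambda\nu,\qquad h_1=h_2=\delta\nu.\tag{9}$$
*Here $b$ is a fixed regular point with normal $\nu$, and $\lambda\ge4\delta_0$ is a constant.*

**Proof:** See Appendix C. ∎

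Thus inputs of size $\varepsilon$ move the decisions in $S$ by order $n^{1/q}\varepsilon$. This alone is not a statistical lower bound, because an estimator could detect the perturbation $Ug$ by averaging over the ports. We will instead generate it through additional agents whose constraints are active only part of the time. We use the following result, with $z_+=\max\{z,0\}$.

**Lemma 2** (Cai and Low [10, Lemma 1]). *There is an absolute constant $c_0\in(0,1]$ such that, for every even $K\ge2$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose first $K$ moments agree and which satisfy $\int z_+\,d\mu_1-\int z_+\,d\mu_0\ge c_0/K$.*

In [10], the gap is stated for $|z|=2z_+-z$. It equals twice the error of the best uniform approximation of $|z|$ by polynomials of degree $K$, which has order $1/K$ by Bernstein's theorem.

**Theorem 1.** *Suppose that $\alpha>0$. There are constants $c,R,\Delta_0,N_0$, depending only on $B$, such that the following holds. For every $N\ge N_0$, there is a connected network with at most $N$ agents and maximum degree at most $\Delta_0$ on which, for all $\sigma>0$ and $T\ge1$, every estimator satisfies*
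$$\sup_u\max_i\mathbb E|\hat x_i-x_i^*|^2\ \ge\ c\min\Big\{1,\ \frac{N^\alpha}{\log N}\,\frac{\sigma^2}{T}\Big\}.\tag{10}$$
*The supremum may be restricted to fields for which $|u_i|,|x_i^*|\le R$ at all agents. If $B$ is not a parallelotope, the network is a tree and $\Delta_0\le p+1$, with $\Delta_0=3$ for ellipsoids.*

**Proof:** Apply Lemma 1 with
$$n=\Big\lfloor\frac N{p+1}\Big\rfloor,\qquad\delta=\min\Big\{\delta_0,\ \frac{c_1s\,n^{1/q}}{\sqrt{\log n}}\Big\},$$
where $c_1$ is a small constant. For each port $\pi$, attach a new leaf, also called $\pi$, to agent $i(\pi)$. The resulting network has the required size and degrees.

*Two priors.* Let $K$ be the smallest even integer with $2^K\ge10pn$, and put $M=2\varepsilon K/c_0$. For small $c_1$ and large $n$,
$$\frac{M^2}{s^2}\le\frac K{4e},\qquad M+\varepsilon\le\varepsilon\log^2n.\tag{11}$$
Also, $M+\varepsilon\to0$ as $n\to\infty$, uniformly in $\delta$.

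Rescale the measures of Lemma 2 to $[-M,M]$, and let $\mu_t=(1-t)\mu_0+t\mu_1$. The means of $z_+$ under $\mu_1$ and $\mu_0$ now differ by at least $2\varepsilon$. Set
$$\beta=\int z_+\,d\mu_{1/2},\qquad\eta_\pi=\langle\nu_\pi,h_{i(\pi)}\rangle .$$
Since $|g_\pi|+|\eta_\pi|\le\varepsilon$, the intermediate value theorem gives $t_\pi\in[0,1]$ such that
$$\int(z-\eta_\pi)_+\,d\mu_{t_\pi}=\beta+g_\pi.\tag{12}$$

Draw independent variables $z_\pi$, from $\mu_{1/2}$ under hypothesis $\chi=0$ and from $\mu_{t_\pi}$ under hypothesis $\chi=1$. Under both hypotheses, define
$$u=v-\beta U\mathbf 1\ \text{ on the original agents},\qquad u_\pi=x^0_{i(\pi)}+b_\pi+z_\pi\nu_\pi.\tag{13}$$

*Indistinguishability.* Only the component of $y_\pi$ along $\nu_\pi$ depends on $z_\pi$. After a known shift and division by $s$, its density relative to the standard normal law is
$$\sum_{j\ge0}\mathbb E[(z_\pi/s)^j]\,\frac{\mathrm{He}_j}{j!}.$$
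The Hermite polynomials $\mathrm{He}_j$ are orthogonal, with squared norms $j!$. The terms with $j\le K$ agree under the two hypotheses. By the Cauchy–Schwarz inequality, $j!\ge(j/e)^j$, and (11), the total variation distance at one port is at most
$$\Big(\sum_{j>K}\frac{(M/s)^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>K}4^{-j}\Big)^{1/2}\le2^{-K}.$$
The two laws of $y$ are therefore within total variation distance $1/10$. Every test errs with probability at least $0.45$ under one of the hypotheses.

*The solution under each prior.* Fix $\chi$, and define
$$\lambda_\pi=(z_\pi-\chi\eta_\pi)_+,\qquad\zeta_\pi=\lambda_\pi-\beta-\chi g_\pi .$$
By (12), the $\zeta_\pi$ are independent and centered. They satisfy $|\zeta_\pi|\le M+\varepsilon$, so (8) applies to them.

Let $\tilde x$ equal $x^0+\chi h$ on the original agents, and put $\tilde x_\pi=u_\pi-\lambda_\pi\nu_\pi$. Then
$$\tilde x_\pi-\tilde x_{i(\pi)}=b_\pi-(\chi\eta_\pi-z_\pi)_+\nu_\pi-\chi\big(h_{i(\pi)}-\eta_\pi\nu_\pi\big).$$
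By property 2, this vector lies in $B$ for large $n$. When $\lambda_\pi>0$, it lies on $\partial B$ with outer normal $\nu_\pi$. Hence the field with entries $\lambda_\pi\nu_\pi$ at $\pi$ and $-\lambda_\pi\nu_\pi$ at $i(\pi)$ is normal to the feasible set at $\tilde x$. Adding these normals to the one supplied by (8) gives
$$\tilde x=\Pi\big(u+\chi r-U\bar\zeta\big)\tag{14}$$
on the enlarged network, where $r$ and $U\bar\zeta$ vanish on the new leaves.

Choose an exponent $q_0\in[2,q]$ for which (7) holds and $1/q_0-1/q\le1/10$. If $B$ is not a parallelotope, take $q_0=2$. Otherwise such an exponent exists by the definition of $q^*$.

Each group has at least $n^{1/4}/C$ ports, so Hoeffding's inequality gives
$$\mathbb E|\bar\zeta_\pi|^{q_0}\le C\big(\varepsilon n^{-1/8}\log^2n\big)^{q_0}.$$
Sum over the ports and apply Markov's inequality. With probability at least $0.9$,
$$\|U\bar\zeta\|_{q_0}\le C\delta n^{1/q_0-1/q-1/8}\log^2n\le C\delta n^{-1/40}\log^2n .$$
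Call the field *good* when this bound holds.

Compare $\Pi(u)$ with $\Pi(u-U\bar\zeta)$ using (7) with exponent $q_0$. Then compare the latter with (14) using exponent two. For good fields and large $n$, property 4 yields
$$\|x_S^*-(x^0+\chi h)_S\|_2\le\frac\delta{40}+\|r\|_2\le\frac{\|h_S\|_2}{20}.\tag{15}$$
The same comparison bounds $|x_i^*-\tilde x_i|$ at every agent. By property 1, good fields and their solutions are thus bounded by a constant $R$.

*Reduction to testing.* Given an estimator, decide in favor of whichever of $x_S^0$ and $(x^0+h)_S$ is nearer to $\hat x_S$. Under one hypothesis, the field is good and this decision is wrong with probability at least $0.35$. On that event, (15) implies
$$\|\hat x_S-x_S^*\|_2\ge0.45\|h_S\|_2\ge0.45\,\delta .$$
Some good field therefore has $\mathbb E\|\hat x_S-x_S^*\|_2^2\ge c\delta^2$. Since $|S|\le C$, this proves (10). ∎

Theorem 1 and Proposition 2 together identify the dependence on network size.

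**Corollary 1.** *For every norm there is $\Delta_0$ such that, as $N\to\infty$, uniformly over $\Delta\ge\Delta_0$ and $T\ge\sigma^2N$,*
$$\mathcal R(N,\Delta,T)=N^{\alpha+o(1)}\,\frac{\sigma^2}T .$$
*If $B$ is not a parallelotope, then, in the same range and for large $N$,*
$$\frac{cN}{\log N}\,\frac{\sigma^2}T\le\mathcal R(N,\Delta,T)\le pN\,\frac{\sigma^2}T .$$

**Proof:** For the upper bounds, use nonexpansiveness when $B$ is not a parallelotope. Otherwise use Proposition 2(a) with admissible exponents approaching $q^*$. For $\alpha>0$, the lower bound is (10). For $\alpha=0$, a network with one agent already has minimax risk $ps^2$. ∎

**Remark 2.** In [1], decisions lie in a compact convex set $\mathcal X$. Theorem 1 holds whenever $\mathcal X$ contains the ball of radius $R$ about the origin, since adding this constraint does not change the relevant solutions. The hard fields do violate the proximity constraints, as the formulation of [1] permits. If $u$ were known to be feasible, we would have $x^*=u$, and each agent could report its own sample mean.

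## V. Random Field Estimation

The guarantee of [1] is one-sided and tolerates some constraint violation. Its direct per-agent analogue asks that every $F_i(\hat x_i)-F_i(x_i^*)$ and every violation be small. This is less than asking $\hat x_i$ to approximate $x_i^*$, but the same obstruction applies.

**Theorem 2.** *Suppose that $B$ is not a parallelotope and $N\ge N_0$. On the tree of Theorem 1, for every $\sigma$, $T$, and estimator, there is a field with $|u_i|,|x_i^*|\le R$ at all agents such that, with probability at least $1/3$,*
$$\max\Big\{F_1(\hat x_1)-F_1(x_1^*),\ F_2(\hat x_2)-F_2(x_2^*),\ \|\hat x_1-\hat x_2\|_B-1\Big\}\ge c\min\Big\{1,\ \sigma\sqrt{\frac N{T\log N}}\Big\}.\tag{16}$$

**Proof:** Use the priors (13). Agents 1 and 2 have no ports, so $u_1=v_1$ and $u_2=v_2$. For good fields and large $n$, the comparison that proves (15) gives $|x_i^*-x_i^0-\chi h_i|\le\delta/20$ for both agents. By (9), we also have $|x_i^*-u_i|\ge\lambda/2$.

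Suppose that the left side of (16) is at most
$$\kappa=\delta\min\Big\{\frac\lambda{20},\ \frac1{10\langle\nu,b\rangle}\Big\}.$$
Taking square roots in the objective inequalities gives $|\hat x_i-u_i|\le|x_i^*-u_i|+\kappa/\lambda$ for $i=1,2$. By (9),
$$|\hat x_1-u_1|\le\lambda-\chi\delta+\frac\delta{10},\qquad|\hat x_2-u_2|\le2\lambda+\chi\delta+\frac\delta{10}.$$

Let $Z=\langle\nu,\hat x_1-x_1^0\rangle$. If $\chi=1$, the first inequality implies $Z\ge0.9\delta$. If $\chi=0$, the second implies $\langle\nu,\hat x_2-x_2^0\rangle\le\delta/10$. In that case the violation bound gives $\langle\nu,\hat x_1-\hat x_2\rangle\le(1+\kappa)\langle\nu,b\rangle$, and so $Z\le0.2\delta$.

The test that compares $Z$ with $\delta/2$ is therefore correct whenever the field is good and the left side of (16) is at most $\kappa$. Under one hypothesis, this test errs on a good field with probability at least $0.35$. Hence some good field satisfies (16). ∎

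For $T\ge\sigma^2N$, Theorem 2 is tight up to a factor of order $\sqrt{\log N}$. The estimator $\hat x=\Pi(y)$ is feasible, and on the same bounded fields it satisfies
$$\mathbb E\,|F_i(\hat x_i)-F_i(x_i^*)|\le4Rs\sqrt{pN}+pNs^2=O\big(\sigma\sqrt{N/T}\big).$$

We can now read off the consequences for the example of Section II.

- **Euclidean constraints, $p\ge2$.** Making every local suboptimality and every violation smaller than a sufficiently small constant, with probability above $2/3$, requires $T=\Omega(\sigma^2N/\log N)$ in the worst case.
- **Scalar fields, or coordinatewise constraints with $p=2$.** Positive definiteness of $A$ forces $\rho<1$. On networks of bounded degree, per-agent accuracy does not deteriorate with $N$. In the plane, the exponent is thus zero for parallelograms and one for every other unit ball.
- **Coordinatewise constraints, $p\ge3$.** Here $A=H^\top H$, so the observation matrix matters. Suppose that $p=3$ and that $A$ has unit diagonal and all off-diagonal entries equal to $a\in[0,1)$. Then $\rho=2a$. At bounded degree, the risk is $O(\sigma^2/T)$ for $a<1/2$, and grows as a fractional power of $N$ for $a>1/2$.

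## VI. Conclusion

We determined the worst-case exponent of network size in the per-agent risk of Gaussian least squares with a common invertible observation matrix and a common proximity norm and tolerance. For Euclidean proximity between vectors, no algorithm can give every agent a size-independent version of the guarantee in [1]. Coordinatewise constraints do permit such a guarantee on networks of bounded degree when $\rho<1$.

A logarithmic gap remains when $\alpha=1$, and a subpolynomial gap remains for parallelotopes with $\rho\ge1$. Our lower bounds use specially constructed networks. They do not determine the risk on a prescribed topology, such as the grids in the experiments of [1].

## Appendix A: Proof of Proposition 1

The exponent two is admissible with $w=\mathbf 1$. By homogeneity, it suffices to check (5) on the unit sphere. Continuity and compactness then show that the admissible exponents form an open subset of $[2,\infty)$. Hence $q^*>2$, and a finite $q^*$ is not admissible.

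Replacing $A$ by $DAD$, with $D$ positive diagonal, replaces $\Gamma_k(d)$ by $D_{kk}^{2-q}\Gamma_k(Dd)$. This changes neither admissibility nor $\rho$. We may therefore assume that $A$ has unit diagonal.

Suppose that $\rho\le1$. The Perron vectors of the irreducible blocks of $W$ give a positive vector $v$ with $Wv\le v$. Put $w_k=v_k^{2-q}$ and $a_k=|d_k|/v_k$. Then
$$\sum_kw_k\Gamma_k(d)\ge\sum_kv_k^2a_k^q-\sum_{k,l}W_{kl}v_kv_la_k^{q-1}a_l\ge\frac12\sum_{k,l}W_{kl}v_kv_l\,(a_k^{q-1}-a_l^{q-1})(a_k-a_l).$$
The last expression is positive unless $a$ has a constant value $a_I$ on each irreducible block $I$. In that case the first expression equals $\sum_Ia_I^{q-2}d_I^\top A_{II}d_I$, which is positive for $d\ne0$. Thus every $q\ge2$ is admissible.

Suppose instead that $\rho>1$, and fix $\vartheta\in(1/\rho,1)$. Given positive weights $w$, write $v_k=w_k^{-1/q}$ and $d_k=v_kt_k$. The sum in (5) becomes
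$$\sum_k\varphi_q(t_k)(\tilde At)_k,\qquad\tilde A_{kl}=A_{kl}v_l/v_k .$$
Let row $k$ have the largest absolute off-diagonal sum in $\tilde A$, and call this sum $L$. The matrix of absolute off-diagonal entries is similar to $W$, so $L\ge\rho$.

Choose $t_k=1$ and $t_l=-\vartheta\operatorname{sgn}A_{kl}$ for $l\ne k$. The sum is then at most
$$1-\vartheta L+p\vartheta^{q-1}(1+L).$$
This is negative as soon as $p\vartheta^{q-1}<(\vartheta\rho-1)/(1+\rho)$, whatever the weights. Hence $q^*<\infty$. ∎

## Appendix B: Proof of Proposition 2

For $q=2$, inequality (7) is nonexpansiveness. Now let $B=P[-1,1]^p$, and write
$$z_i=P^{-1}\Pi(u)_i,\qquad z_i'=P^{-1}\Pi(u')_i,\qquad d_i=z_i'-z_i,\qquad g_i=P^\top(u_i'-u_i).$$
We use a level-set comparison of the kind familiar in isotonic regression.

Fix a coordinate $k$ and a level $t>0$. Let $S$ be a connected component of $\{i:d_{ik}>t\}$. On an edge with $i\in S$ and $j\notin S$, we have $z_{ik}-z_{jk}<z'_{ik}-z'_{jk}$, and both differences lie in $[-1,1]$. It is therefore feasible to increase coordinate $k$ of $z$ slightly on $S$, and to decrease that of $z'$. Subtracting the two first-order optimality conditions gives
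$$\sum_{i\in S}(Ad_i)_k\le\sum_{i\in S}g_{ik}.\tag{17}$$
Exchanging $u$ and $u'$ gives the reverse inequality on the components of $\{i:d_{ik}<-t\}$.

*Part (a).* Sum these inequalities over components and integrate against $(q-1)t^{q-2}\,dt$. This yields
$$\sum_i\Gamma_k(d_i)\le\sum_i\varphi_q(d_{ik})\,g_{ik}.$$
Multiply by $w_k>0$ and sum over $k$. By (5) and homogeneity,
$$c\|d\|_q^q\le C\sum_i|d_i|^{q-1}|g_i|,$$
with constants that also depend on $q$. Hölder's inequality proves (7). The risk bound follows from $\mathbb E\|\xi\|_q^2\le(N\,\mathbb E|\xi_1|^q)^{2/q}$.

*Part (b).* Since $\rho<1$, the vector $v=\operatorname{diag}(A)^{-1/2}(I-W)^{-1}\mathbf 1$ is positive and satisfies
$$A_{kk}v_k-\sum_{l\ne k}|A_{kl}|v_l=\sqrt{A_{kk}} .$$
Put $a_{ik}=|d_{ik}|/v_k$. Join $(i,k)$ to $(j,k)$ when $i$ and $j$ are neighbors, and also to every $(i,l)$. In this graph, let $\Sigma$ be a component of $\{(i,k):a_{ik}>t\}$.

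For each $k$, the agents $i$ with $(i,k)\in\Sigma$ form a union of the positive and negative components considered in (17). Therefore
$$\sum_{(i,k)\in\Sigma}v_k|g_{ik}|\ge\sum_{(i,k)\in\Sigma}v_k\operatorname{sgn}(d_{ik})(Ad_i)_k\ge\sum_{(i,k)\in\Sigma}\Big[\sqrt{A_{kk}}\,v_ka_{ik}+\sum_{l\ne k}|A_{kl}|v_kv_l(a_{ik}-a_{il})\Big].$$
Terms with both $(i,k)$ and $(i,l)$ in $\Sigma$ cancel in pairs. The remaining differences are positive. The right side is thus at least $ct|\Sigma|$.

Take $u'=y$, project $\Sigma$ onto $V$, and let $t$ increase to $\max_ka_{ik}$ for a fixed agent $i$. By Jensen's inequality,
$$|d_i|^2\le Cs^2Y_i,\qquad Y_i=\max_{S\ni i\text{ connected}}\frac1{|S|}\sum_{j\in S}|\xi_j|^2 .$$

We finish with the usual lattice animal union bound [14]. A connected set of $m$ agents containing $i$ is visited by a walk of length $2(m-1)$ from $i$. There are consequently at most $\Delta^{2m}$ such sets. Since $\mathbb Ee^{|\xi_j|^2/4}=2^{p/2}$,
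$$\mathbb P(Y_i>t)\le\sum_{m\ge1}\big(\Delta^22^{p/2}e^{-t/4}\big)^m .$$
Integrating the smaller of this bound and one gives $\mathbb EY_i\le C\log(2\Delta)$. ∎

## Appendix C: Proof of Lemma 1

### A. The unit ball is not a parallelotope

Here $q=2$. The upper half of our tree divides displacements among children, and the lower half divides multipliers.

*Choice of normals.* A boundary point nearest to an interior point of $B$ is regular, so regular points are dense in $\partial B$. The intersection of their supporting half-spaces contains $B$, and its boundary contains $\partial B$. It therefore equals $B$. If the normals at regular points lay on only $p$ lines, $B$ would be a parallelotope.

We can thus choose a minimal linearly dependent family of pairwise nonparallel normals. Using the symmetry of $B$ and rescaling, we obtain regular points $b_0,\dots,b_D$ and outer normals $m_0,\dots,m_D$ such that
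$$m_0+\dots+m_D=0,\qquad|m_0|=1,\qquad2\le D\le p .$$
Any $D$ of these normals are independent. For an ellipsoid, we may take $D=2$.

For each $a$, choose $w_a$ in the span of the normals so that $\langle m_{a'},w_a\rangle=-1/D$ for all $a'\ne a$. Then $\langle m_a,w_a\rangle=1$.

The convex function $\psi_a=\langle m_a,b_a\rangle\|\cdot\|_B$ satisfies, for small $z$,
$$0\le\psi_a(b_a+z)-\psi_a(b_a)-\langle m_a,z\rangle\le C|z|^2.\tag{18}$$
The first inequality is the supporting hyperplane inequality. By homogeneity, it suffices to check the second for $z\perp m_a$. In that case $(b_a+z)/(1+C|z|^2)$ lies in the Euclidean ball that touches $b_a$ from inside.

Every subgradient $m'$ of $\psi_a$ at $b_a+z$ consequently satisfies
$$|m'-m_a|\le C|z|.\tag{19}$$
Indeed, convexity and (18) give $\langle m'-m_a,z'\rangle\le C|z+z'|^2$, and we maximize over $|z'|=|z|$. At $z=0$, (18) shows that $m_a$ is the gradient.

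*The network.* Let agent 2 be the only child of agent 1. Let the only child of agent 2 be the root of a complete $D$-ary tree of depth $2k$, with depths measured from this root. Take the largest $k$ that gives at most $n$ agents, so that $D^k\asymp\sqrt n$.

Agents 1 and 2 and the root have type zero. At depths below $k$, the children of an agent receive the $D$ types different from its own. At depths $k,\dots,2k-1$, children inherit the type of their parent. An edge has the type of its child.

Put
$$x_i^0=-\sum_a\omega_a(i)\,b_a,$$
where $\omega_a(i)\in\{0,1\}$ is the parity of the number of edges of type $a$ between agents 1 and $i$. These positions are bounded. If $j$ is a child of $i$ and has type $a$, then $x_i^0-x_j^0=\varsigma_jb_a$ for a sign $\varsigma_j$.

Give each leaf of depth $2k$ and type $a$ one port, with point $b_a$. The groups consist of the leaves of the subtrees of height $\lceil k/2\rceil$. Each group has a single type and size of order $n^{1/4}$.

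*Displacements.* Set $h_1=h_2=\delta m_0$. For an agent $j$ of type $a$ with parent $i$, set
$$h_j=\begin{cases}t_jw_a&\text{at depths }0,\dots,k-1,\\ t_jm_a/|m_a|^2&\text{at depth }k,\\ h_i&\text{at greater depths}.\end{cases}$$
Choose $t_j$ so that $b_a+\varsigma_j(h_i-h_j)\in\partial B$. By (18) and the intermediate value theorem, this is possible with
$$t_j=\langle m_a,h_i\rangle+O(|h_i|^2).$$

The root has $t_j=\delta+O(\delta^2)$. Below it, $t_j=-t_i/D+O(t_i^2)$. For small $\delta_0$, induction gives $|t_j|\le2\delta D^{-\ell}$ at every depth $\ell\le k$, because the relative errors form a geometric series. Hence
$$\sum_{\text{depth}(j)\le k}|h_j|^2\le C\delta^2\sum_{\ell\ge0}D^\ell D^{-2\ell}\le C\delta^2.\tag{20}$$
At depths $k$ and greater, $|h_j|\le C\delta D^{-k}$. Every constraint is tight at both $x^0$ and $x^0+h$.

*Multipliers.* Given numbers $f_j$, let $fm$ denote the edge vector that equals $f_jm_a$ from the parent to each child $j$ of type $a$. Working down the tree, choose $f$ so that
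$$h+\operatorname{div}(fm)=0\quad\text{at every agent that has a child}.$$
At agents 1 and 2, this determines values of order $\delta$.

At an agent $i$ of type $a$ and depth below $k$, we must express $f_im_a-h_i$ in terms of the other $D$ normals. The coefficients are $f_j=-f_i+O(|h_i|)$. Thus $|f_j|\le C\delta$ down to depth $k$.

At greater depths, all the relevant vectors are parallel, and we split $f_im_a-h_i$ equally among the children. At depth $k+\ell$, this gives $|f_j|\le C\delta(D^{-\ell}+D^{-k})$.

At a leaf $j$ with port $\pi$, define $g_\pi$ by $g_\pi\nu_\pi=h_j-f_jm_a$. Then
$$h+\operatorname{div}(fm)=Ug,\qquad|g_\pi|\le C\delta D^{-k},$$
which proves property 2.

The vector $\zeta-\bar\zeta$ sums to zero on each group. Routing it within the corresponding subtree gives numbers $f'$ with
$$\operatorname{div}(f'm)=U(\zeta-\bar\zeta),\qquad|f'_j|\le Cn^{1/4}\varepsilon\log^2n\le\delta$$
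for large $n$.

*Optimality.* For a constant $\lambda>0$, put $v=x^0+\operatorname{div}(\lambda\varsigma m)$. This gives property 1 and the identities (9), with $b=b_0$ and $\nu=m_0$.

For each child $j$ of type $a$ with parent $i$, let $m_j^0=m_a$. Let $m_j^1$ be a subgradient of $\psi_a$ at $b_a+\varsigma_j(h_i-h_j)$. Define
$$\Lambda_{ij}=(\lambda\varsigma_j+\chi f_j+f'_j)\,m_j^\chi .$$
If $\delta_0$ is small relative to $\lambda$, then $|f_j|+|f'_j|\le\lambda$. Thus $\Lambda_{ij}$ is a nonnegative multiple of $\varsigma_jm_j^\chi$, which is an outer normal for this edge at $x^0+\chi h$.

Let $r$ be the divergence of the edge vectors $(\lambda\varsigma_j+f_j)(m_j^1-m_j^0)$. The numbers $f'_j$ are nonzero only at depths greater than $k$, where $m_j^1=m_j^0$. Therefore
$$x^0+\chi h+\operatorname{div}\Lambda=v+\chi(r+Ug)+U(\zeta-\bar\zeta),$$
and (3) proves property 3.

Finally, (19) and (20) give $\|r\|_2\le C\lambda\delta$, with $C$ independent of $\lambda$. Fix $\lambda\le1/(40C)$, and then fix a sufficiently small $\delta_0\le\lambda/4$. Property 4 holds with $S=\{1\}$.

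### B. The unit ball is a parallelotope

Here $q=q^*<\infty$. Let $e_k$ be the coordinate vectors. The facet of $B$ centered at $Pe_k$ has outer normal $m_k=P^{-\top}e_k$, and
$$P\tau=\sum_k(A\tau)_k\,m_k\quad\text{for all }\tau\in\mathbb R^p.\tag{21}$$

*A balanced family.* By Proposition 1, $q$ is not admissible. The separation theorem then places zero in the convex hull of the compact set $\{\Gamma(d):|d|=1\}$. Since $\Gamma$ is homogeneous of degree $q$, the convex weights can be absorbed into the vectors. We obtain finitely many nonzero vectors $d^a$ such that
$$\sum_a\varphi_q(d_k^a)\,(Ad^a)_k=0\quad\text{for every }k.\tag{22}$$
After a common rescaling, every nonzero coordinate satisfies $1\le|d_k^a|^q\le L$ for a constant $L$.

*Agents and displacements.* For an integer $J$, define the rounding map
$$Q(t)=\begin{cases}\operatorname{sgn}(t)\,j^{-2/q}&\text{if }t\ne0\text{ and }j=\lceil|t|^{-q/2}\rceil\le J,\\ 0&\text{otherwise}.\end{cases}$$
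It satisfies $|Q(t)|\le\min\{1,|t|\}$, and we apply it to vectors coordinatewise.

The agents are the tuples $i=(a,\ell,\varsigma,\omega)$ with $1\le\ell\le\lceil LJ^2\rceil$, $\varsigma\in\{\pm1\}$, and $\omega\in\{0,1\}^p$. Take the largest $J$ that gives at most $n$ agents, so that $J\asymp\sqrt n$. Set
$$x_i^0=P\omega,\qquad\tau_i=\delta\varsigma\,Q(\ell^{-1/q}d^a),\qquad h_i=P\tau_i .$$
A *$k$-block* is a maximal set of agents that share the value of $\tau_{ik}$ and all bits of $\omega$ other than $\omega_k$. It consists of two equal halves, distinguished by $\omega_k$.

*Edges.* We use the standard existence of bounded-degree expanders of every size [15]. In these graphs, every set of at most half the vertices has at least a fixed constant times its size in outgoing edges. By the max-flow min-cut theorem, any zero-sum demand with entries bounded by $t$ is the divergence of a flow with entries bounded by $Ct$.

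Label each half of a block by the vertices of such an expander. Join agents in opposite halves when their labels are equal or adjacent. This bipartite graph has the same routing property: first move all demand into one half, and then replace each expander edge by a path of length two.

To make the network connected, also join the agents with $\omega=0$ along a path. These last edges carry zero multipliers. All degrees are bounded.

For $\delta_0<1/2$, both $x^0$ and $x^0+h$ are feasible. Orient each edge of a $k$-block from $\omega_k=1$ to $\omega_k=0$. In both configurations, its difference vector lies on the facet with normal $m_k$. Let $\Lambda^0$ equal $m_k$ on these edges, and put $v=x^0+\operatorname{div}\Lambda^0$. Property 1 follows.

*Block sums.* In a $k$-block of value zero, the sum of $(A\tau_i)_k$ vanishes, because the two signs $\varsigma$ cancel.

Consider a $k$-block of value $\delta j^{-2/q}$. Negative values are symmetric. For each $a$ with $d_k^a\ne0$, each half contains exactly the agents satisfying
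$$\varsigma=\operatorname{sgn}d_k^a,\qquad(j-1)^2|d_k^a|^q<\ell\le j^2|d_k^a|^q .$$
Their number is $(2j-1)|d_k^a|^q+O(1)$, and is at least $2j-1$. They all have $\ell\asymp j^2$, and hence $|\tau_i|\le C\delta j^{-2/q}$.

Suppose that $j\le J/\sqrt L$. Then $\ell\le J^2$, so $Q$ sends none of the nonzero coordinates of these agents to zero. Its relative rounding error is $O(1/j)$. Therefore
$$\tau_i=\delta j^{-2/q}\Big(\frac{d^a}{d_k^a}+O(1/j)\Big).$$
Summing over the block and using (22), we obtain
$$\sum_i(A\tau_i)_k=2\delta j^{-2/q}\Big[(2j-1)\sum_a\varphi_q(d_k^a)(Ad^a)_k+O(1)\Big]=O\big(\delta j^{-2/q}\big).\tag{23}$$

On these blocks, let $r_{ik}$ be the block average of $(A\tau_i)_k$. Set $r_{ik}=0$ on all other blocks, and put $r_i=\sum_kr_{ik}m_k$. There are boundedly many blocks for each $j$, and each has at least $j$ members. By (23),
$$\|r\|_2^2\le C\delta^2\sum_{j\ge1}j^{-1-4/q}\le C\delta^2.\tag{24}$$

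*Ports and optimality.* In each $k$-block of nonzero value with $j>J/\sqrt L$, give every member $i$ a port with
$$b_\pi=Pe_k,\qquad g_\pi=|m_k|\,(A\tau_i)_k .$$
The ports of a block form one group, of size at least $c\sqrt n$. These agents have $|\tau_i|\le C\delta n^{-1/q}$, which proves property 2.

Expand $\chi(r+Ug-h)+U(\zeta-\bar\zeta)$ in the basis $m_1,\dots,m_p$, using (21). The coefficients of $m_k$ sum to zero on every $k$-block, and they are bounded by $C\delta$ for large $n$. They are therefore the divergence of a flow $f$ in that block with $|f|\le C\delta$.

For small $\delta_0$, we have $|f|\le1$. The edge vectors $(1+f)m_k$ are then outer normals at $x^0+\chi h$, and (3) proves property 3.

Finally, let $S$ consist of the agents with $\ell\le\ell_0$. When $J^2\ge\ell_0$, each of them satisfies $|h_i|\ge c\delta\ell^{-1/q}$. Thus
$$\|h_S\|_2^2\ge c\delta^2\sum_{\ell\le\ell_0}\ell^{-2/q}.$$
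This series diverges because $q\ge2$. By (24), a sufficiently large constant $\ell_0$ gives property 4. ∎
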